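# Random Orthogonal Search on Additively Separable Lipschitz Functions: Sharp Convergence Times and Minimax Optimality up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tong, Sung and Wong proved that Pure Random Orthogonal Search (PROS) minimizes an additively separable $L$-Lipschitz function on $[0,1]^D$ to accuracy $\epsilon$ within $LD^3/\epsilon$ expected iterations. We improve this bound to $LD^{3/2}/\epsilon$ and show that the leading constant is exact for PROS as $\epsilon\to0$. For $\epsilon\le L\sqrt D/1200$, we prove that no randomized adaptive algorithm does better in the worst case by more than an absolute constant factor, even with exact function values and knowledge of $L$ and $\epsilon$. On a general box and for small $\epsilon$, a parameterless weighted version of PROS is optimal in the same sense. We also analyze the triangular and quadratic variants, TROS and QROS. On each fixed function of the class with a unique interior minimizer, they are two and three times as fast as PROS as $\epsilon\to0$. Their worst-case times, however, are of order $\epsilon^{-2}$ and $\epsilon^{-3}$.

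**Keywords:** global optimization; orthogonal search; parameterless; separable functions; black-box complexity

## 1. Introduction

When an objective function is an expensive black box, the cost of optimizing it is measured in evaluations. Pure Random Orthogonal Search (PROS) [1] is one of the simplest methods for this setting. It resamples one randomly chosen coordinate and keeps the change if the objective decreases. Tong, Sung and Wong [2] gave its first analysis. For an additively separable $L$-Lipschitz function on a box with side lengths $w=(w_1,\dots,w_D)$, their Theorem 3 bounds the expected time to reach accuracy $\epsilon$ by

$$D^2L\|w\|_1/\epsilon. \tag{1}$$

We know of no later improvement. They also introduced the variants TROS and QROS and compared their one-step success probabilities with that of PROS, without bounding their convergence times.

Related runtime results exist for discrete separable problems [3,4]. Minimax rates are known for general Lipschitz functions, where the cost is exponential in $D$ [5–7]. Additive functions have been studied under noisy observations together with strong convexity or a Polyak–Łojasiewicz condition [8]. Recent lower bounds for exact function values address convex objectives [9,10]. These results do not say how far PROS is from the best algorithm for its class.

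The difficulty is that one exact value of a separable function carries information about all $D$ components at once, and a randomized algorithm might exploit this as in group testing. Krieg [11] has shown that randomization can help by a polynomial factor on convex symmetric function classes. His general comparison of randomized and deterministic optimization loses a factor of order $n^2$ in the error after $n$ evaluations. A tight lower bound therefore needs its own argument.

Our contributions, all for additively separable Lipschitz functions, are as follows:

1. The bound (1) is replaced by $DL\|w\|_2/\epsilon$, which is smaller by a factor between $D$ and $D^{3/2}$ and is attained as $\epsilon\to0$ (Theorems 1 and 2).
2. A weighted variant, WROS, achieves $L(\sum_i w_i^{2/3})^{3/2}/\epsilon$. For small $\epsilon$, **every** randomized algorithm needs an absolute constant fraction of this many evaluations in the worst case (Corollary 1 and Theorem 5). On a cube, WROS is PROS.
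3. The worst-case times of TROS and QROS are determined up to absolute constants for small $\epsilon$. Their limiting speed-ups on a fixed function with a unique interior minimizer are determined exactly (Theorems 3 and 4).

### Problem Formulation

We minimize $f$ over $\Omega=\prod_{i=1}^D[a_i,b_i]$, where $w_i=b_i-a_i>0$. An evaluation returns the exact value of $f$ at any chosen point. Let $\mathcal F_L$ be the class of functions satisfying the following assumptions.

**Assumption 1.** $f$ has a unique minimizer $x^*$, with value $f^*$.

**Assumption 2.** $|f(x)-f(y)|\le L\|x-y\|_2$ for all $x,y\in\Omega$.

**Assumption 3.** $f$ is additively separable: $f(x)=\sum_{i=1}^Df_i(x_i)$.

We write $f_i^*=\min f_i$, let $L_i$ be the least Lipschitz constant of $f_i$, and put

$$W=\Big(\sum_{i=1}^D w_i^{2/3}\Big)^{3/2},\qquad p_i^*=(w_i/W)^{2/3}.$$

The numbers $p_i^*$ sum to one.

## 2. Analysis of Random Orthogonal Search

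The algorithms of [1,2] can be treated together. For $d\in\{0,1,2\}$ and $c\in(a_j,b_j)$, define the probability density

$$q_j(r\mid c)=\frac{d+1}{w_j}\times\begin{cases}\big(\frac{r-a_j}{c-a_j}\big)^d,&a_j<r\le c,\\[4pt] \big(\frac{b_j-r}{b_j-c}\big)^d,&c<r<b_j.\end{cases} \tag{2}$$

Let $p$ be a probability vector with positive entries.

**Algorithm 1: Random orthogonal search with weights $p$ and degree $d$**

```
draw x uniformly from Ω
repeat
    draw a coordinate j with probability p_j
    draw r from the density q_j( · | x_j)
    let y be x with its j-th entry replaced by r
    if f(y) < f(x) then x ← y
```

With $p_j=1/D$, the degrees $d=0,1,2$ give PROS, TROS and QROS, respectively.

**Definition 1 (Convergence Time).** Let $R_\epsilon=\{x\in\Omega:f(x)-f^*\le\epsilon\}$. The convergence time $T$ is the number of iterations until the current point first belongs to $R_\epsilon$.

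We use the standard device of performing the iterations at the arrival times of an independent Poisson process of rate one. Let $g_i(s)=f_i(x_i(s))-f_i^*$ be the error of coordinate $i$ at clock time $s$. Let $V_i(u)=\{r:f_i(r)-f_i^*\le u\}$, and let $F_i(u)$ be the Lebesgue measure of $V_i(u)$ divided by $w_i$.

**Lemma 1.** *The processes $g_1,\dots,g_D$ are independent and non-increasing, and*

$$\mathbb E[T]=\int_0^\infty \mathbb P\Big\{\sum_i g_i(s)>\epsilon\Big\}\,ds. \tag{3}$$

*Suppose that coordinate $i$ starts outside $V_i(u)$ and that, until it enters, each of its proposals falls in $V_i(u)$ with conditional probability in $[\beta_-,\beta_+]$. Then the probability that it has not entered by time $s$ lies in $[e^{-p_i\beta_+s},e^{-p_i\beta_-s}]$.*

**Proof.** The proposals for different coordinates arrive according to independent Poisson processes of rates $p_i$. By Assumption 3, both the law and the acceptance of a proposal depend only on the coordinate concerned. This gives independence and monotonicity.

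The clock time $\tau$ of iteration $T$ is a sum of $T$ exponential variables of mean one that are independent of $T$. Hence $\mathbb E[\tau]=\mathbb E[T]$. Since $\tau>s$ exactly when $\sum_i g_i(s)>\epsilon$, we obtain (3).

Finally, a proposal that moves the coordinate into $V_i(u)$ is always accepted. The probability of remaining outside after $n$ proposals thus lies between $(1-\beta_+)^n$ and $(1-\beta_-)^n$. Average over a Poisson number $n$ with mean $p_is$. □

For $d=0$ we may take $\beta_-=\beta_+=F_i(u)$, so that

$$\mathbb P\{g_i(s)>u\}=(1-F_i(u))\,e^{-p_isF_i(u)}. \tag{4}$$

### 2.1. One-Dimensional Components

**Lemma 2.** *Let $E_i$ be exponential with mean one. For $s>0$, the error $g_i(s)$ is stochastically dominated by $L_iw_i\,(E_i/(p_is))^{1/(d+1)}$.*

**Proof.** Rescale $[a_i,b_i]$ to $[0,1]$. We claim that (2) gives every interval $[l,l+\delta]\subseteq[0,1]$ mass at least $\delta^{d+1}$.

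If the interval lies to the left of $c$, its mass is $((l+\delta)^{d+1}-l^{d+1})/c^d\ge\delta^{d+1}$. The case of an interval to the right is symmetric. Suppose the interval contains $c$. The density is non-decreasing on $[0,c]$, non-increasing on $[c,1]$, and has average one on each. The mass is then at least $\delta\ge\delta^{d+1}$, which proves the claim.

Now return to the original scale. We always have $g_i(s)\le L_iw_i$. For $0<u<L_iw_i$, the set $V_i(u)$ contains an interval of length $u/L_i$ containing $x_i^*$. Lemma 1 gives

$$\mathbb P\{g_i(s)>u\}\le\exp\big(-p_is\,(u/(L_iw_i))^{d+1}\big),$$

which is the asserted domination. □

### 2.2. Multi-Dimensional Functions

**Lemma 3.** $\sum_iL_i^2\le L^2$.

**Proof.** Each $f_i$ is absolutely continuous, so $L_i$ is the supremum of $|f_i'|$ over its interior points of differentiability. If every $x_i$ is such a point, then $f$ is differentiable at $x$ and $\sum_if_i'(x_i)^2\le L^2$. Take the supremum over each $x_i$ separately. □

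**Theorem 1.** *For every $f\in\mathcal F_L$ and $\epsilon>0$, Algorithm 1 satisfies*

$$\mathbb E[T]\le\Big(\frac1\epsilon\sum_{i=1}^D L_iw_i\,p_i^{-1/(d+1)}\Big)^{d+1}. \tag{5}$$

*In particular, PROS, TROS and QROS satisfy $\mathbb E[T]\le D\,(L\|w\|_2/\epsilon)^{d+1}$, with $d=0,1,2$ respectively.*

**Proof.** Take independent exponential variables $E_i$ of mean one, and put

$$X=\sum_iL_iw_i(E_i/p_i)^{1/(d+1)}.$$

By Lemmas 1 and 2, $\sum_ig_i(s)$ is stochastically dominated by $s^{-1/(d+1)}X$. Therefore (3) gives

$$\mathbb E[T]\le\int_0^\infty\mathbb P\{(X/\epsilon)^{d+1}>s\}\,ds=\mathbb E\big[(X/\epsilon)^{d+1}\big].$$

Each $E_i^{1/(d+1)}$ has $(d+1)$-th moment equal to one, so Minkowski's inequality yields (5). For uniform $p$, Lemma 3 and the Cauchy–Schwarz inequality give $\sum_iL_iw_i\le L\|w\|_2$. □

Write $w/p$ for the vector with entries $w_i/p_i$.

**Theorem 2.** *Let $d=0$. Then $\epsilon\,\mathbb E[T]\le L\|w/p\|_2$ for all $f\in\mathcal F_L$ and $\epsilon>0$, and there is a linear $f\in\mathcal F_L$ with*

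$$\lim_{\epsilon\to0}\epsilon\,\mathbb E[T]=L\|w/p\|_2 .$$

*Thus the constant in the bound $DL\|w\|_2/\epsilon$ for PROS cannot be reduced on any box.*

**Proof.** The inequality follows from (5), Lemma 3 and the Cauchy–Schwarz inequality.

For the limit, take $f(x)=\sum_iL_ix_i$ with $L_i=L(w_i/p_i)/\|w/p\|_2$, and put $c_i=L_iw_i$. By (4), $g_i(s)$ has the law of $c_i\min\{U_i,E_i/(p_is)\}$, where $U_i$ is uniform on $[0,1]$ and all the variables are independent. Substituting $s=v/\epsilon$ in (3) gives

$$\epsilon\,\mathbb E[T]=\int_0^\infty\mathbb P\Big\{\sum_ic_i\min\Big\{\frac{U_i}\epsilon,\frac{E_i}{p_iv}\Big\}>1\Big\}\,dv.$$

By monotone convergence, this tends to

$$\int_0^\infty\mathbb P\Big\{\sum_i \frac{c_iE_i}{p_i}>v\Big\}\,dv=\sum_i\frac{c_i}{p_i}=L\|w/p\|_2. \qquad\square$$

## 3. Modified Versions of PROS

### 3.1. Weighted Random Orthogonal Search (WROS)

Non-uniform selection of coordinates is familiar from coordinate descent [12]. Here Theorem 2 identifies the best weights. Hölder's inequality gives

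$$\sum_iw_i^{2/3}=\sum_i(w_i/p_i)^{2/3}p_i^{2/3}\le\|w/p\|_2^{2/3},$$

so $\|w/p\|_2\ge W$. Equality holds at $p=p^*$, because $w_i/p_i^*=W\sqrt{p_i^*}$.

We call Algorithm 1 with $d=0$ and $p=p^*$ *Weighted Random Orthogonal Search*. Its weights depend only on the box, so it has no parameter to tune.

**Corollary 1.** *For every $f\in\mathcal F_L$ and $\epsilon>0$, WROS satisfies $\mathbb E[T]\le LW/\epsilon$.*

### 3.2. Analysis of TROS and QROS

In this subsection $p_i=1/D$, and $T_d$ denotes the convergence time for degree $d$. We first show that the higher powers in Theorem 1 are necessary.

**Theorem 3.** *For $0<\epsilon\le L\|w\|_2/16$,*

$$\frac D7\Big(\frac{L\|w\|_2}{16\,\epsilon}\Big)^{d+1}\le\sup_{f\in\mathcal F_L}\mathbb E[T_d]\le D\Big(\frac{L\|w\|_2}{\epsilon}\Big)^{d+1}.$$

**Proof.** Only the lower bound remains to be proved. Put $\delta=8\epsilon/(L\|w\|_2)\le1/2$ and

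$$f_i(r)=\frac{Lw_i}{\|w\|_2}\min\{r-a_i,\ \delta w_i\}.$$

Then $f\in\mathcal F_L$, $f^*=0$, and the heights of the $D$ plateaus sum to $8\epsilon$.

With probability $1/2$, coordinate $i$ starts in the upper half of its interval. It then does not move until a proposal falls in $[a_i,a_i+\delta w_i)$. By (2), such proposals arrive at rate at most $2^d\delta^{d+1}/D$. For $s\le s_0=D/(2\delta)^{d+1}$, the coordinate is therefore on its plateau with probability at least $\frac12e^{-1/2}>\frac14$.

At these times the total error has mean at least $2\epsilon$ and is at most $8\epsilon$. It thus exceeds $\epsilon$ with probability at least $1/7$. By (3), $\mathbb E[T_d]\ge s_0/7$. □

This function has its minimizer on the boundary and depends on $\epsilon$. For a fixed function with an interior minimizer, the ranking is reversed.

**Theorem 4.** *For every $f\in\mathcal F_L$ and $\epsilon>0$, we have $\mathbb E[T_d]\ge\mathbb E[T_0]/(d+1)$. If $x^*$ lies in the interior of $\Omega$, then*

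$$\lim_{\epsilon\to0}\frac{\mathbb E[T_d]}{\mathbb E[T_0]}=\frac1{d+1}.$$

**Proof.** The density (2) is at most $(d+1)/w_i$. By Lemma 1,

$$\mathbb P\{g_i(s)>u\}\ge(1-F_i(u))\,e^{-(d+1)sF_i(u)/D}.$$

By (4), the right side is the corresponding probability for PROS at time $(d+1)s$. Independence and (3) give the first claim.

Suppose that $x^*$ is interior, and fix $0<\gamma<d+1$. By compactness and Assumption 1, $V_i(u)$ shrinks to $\{x_i^*\}$ as $u\to0$. We can therefore choose $u_0>0$ such that, for every $i$,

$$F_i(u_0)\le\tfrac12\qquad\text{and}\qquad q_i(r\mid c)\ge\gamma/w_i\quad\text{for all } r,c\in V_i(u_0).$$

Let $\sigma$ be the first clock time at which the total error of the degree-$d$ algorithm is at most $u_0$. Its mean is finite by Theorem 1 and does not depend on $\epsilon$.

Conditionally on the history up to $\sigma$, the coordinates evolve independently. For $u<u_0$ and $s\ge0$, Lemma 1 bounds the conditional probability that $g_i(\sigma+(s+2D)/\gamma)>u$ by

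$$e^{-2F_i(u)}e^{-sF_i(u)/D}\le(1-F_i(u))\,e^{-sF_i(u)/D}.$$

For $u\ge u_0$ that probability is zero. Hence the total error at time $\sigma+(s+2D)/\gamma$ is stochastically dominated by that of PROS at time $s$. If $\tau_d$ is the clock time of convergence, this gives

$$\mathbb P\{\gamma(\tau_d-\sigma)-2D>s\}\le\mathbb P\{\tau_0>s\}.$$

Integrating over $s$ yields $\mathbb E[T_d]\le\mathbb E[\sigma]+(\mathbb E[T_0]+2D)/\gamma$.

By (3) and (4), $\mathbb E[T_0]\ge D(1-F_1(\epsilon))/F_1(\epsilon)$, which tends to infinity. Divide by $\mathbb E[T_0]$, let $\epsilon\to0$, and then let $\gamma\to d+1$. □

Theorem 4 is consistent with the experiments in [2]. On the sphere function, where the error scales as the inverse square of time, speed-ups of $2$ and $3$ suggest error ratios of $4$ and $9$. The ratios in Table 5 of [2] are $3.97$ and $9.03$.

## 4. A Lower Bound for All Algorithms

**Definition 2 (Evaluation Count).** An algorithm chooses each evaluation point as a jointly measurable function of a random seed and all earlier values. It may depend on $\Omega$, $L$ and $\epsilon$. Its evaluation count $K$ is the index of its first evaluation point in $R_\epsilon$, or $\infty$ if there is none.

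For Algorithm 1 we have $K=T+1$.

Classical lower bounds hide a well in a flat function [5,6]. We hide deep wells among shallow wells of random depth, so that the components mask one another. An evaluation then becomes a linear measurement of the vector of depths.

Three ingredients come from earlier work. Averaging over a random input is Bakhvalov's method [13]. Decomposing the input space into affine fibres is standard for adaptive linear measurements [14,15], and we use the form in [16, Equation (3.8)]. Marking entries independently and summing squared measurement coefficients follows Arias-Castro, Candès and Davenport [17], who treat Gaussian observation noise. Here the observations are exact, and the Lipschitz condition requires bounded depths. The next lemma handles this case without a logarithmic loss.

### 4.1. Locating a Spike in a Bounded Random Vector

Let $Z\in\mathbb R^N$ have the density

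$$\rho(z)=\prod_{l=1}^N\frac{128}{35}\sin^8(\pi z_l)\quad\text{on }(0,1)^N,$$

with $\rho=0$ elsewhere. Let $e_1,\dots,e_N$ be the standard basis.

**Lemma 4.** *Let $1\le m\le N$. Suppose that a deterministic measurable procedure observes $y_t=\langle v_t(y_1,\dots,y_{t-1}),z\rangle$ for $t=1,\dots,m$, where $z\in\mathbb R^N$. From these observations it outputs a set $J(z)\subseteq\{1,\dots,N\}$ with at most $D$ elements. Then*

$$\sum_{k=1}^N\mathbb P\{k\in J(Z+2e_k)\}\le2D+440\,m^{3/4}N^{1/4}.$$

**Proof.** *Step 1: only the measured part of a shift matters.* We may assume that $v_1,\dots,v_m$ are orthonormal for every sequence of answers. To arrange this, apply the Gram–Schmidt process as the measurements are made. Replace a redundant measurement by the first standard basis vector outside the current span, orthonormalized in the same way. The original answers can be recovered from the new ones.

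Let $Y(z)\in\mathbb R^m$ be the vector of answers. For $y\in\mathbb R^m$, let $\Pi_y$ be the orthogonal projection onto the span of the corresponding $v_1,\dots,v_m$. The inputs with answers $y$ form the affine subspace $H_y=\sum_ty_tv_t+\ker\Pi_y$. For every non-negative measurable $\psi$,

$$\int_{\mathbb R^N}\psi(z)\,dz=\int_{\mathbb R^m}\int_{H_y}\psi(z)\,dz\,dy. \tag{6}$$

To see this, split off the direction $v_1$ by Fubini's theorem. Once $y_1$ is fixed, $v_2$ is a fixed unit vector in $v_1^\perp$ and can be split off in turn. Repeat this $m$ times.

The output $J$ is constant on $H_y$, and translation by $\pm2(I-\Pi_y)e_k$ preserves $H_y$ and its Lebesgue measure. Put $h_k(z)=2\Pi_{Y(z)}e_k$. Then (6) gives

$$\mathbb P\{k\notin J(Z\pm2e_k)\}=\int\mathbf 1_{\{k\notin J(z)\}}\,\rho(z\mp2e_k)\,dz=\int\mathbf 1_{\{k\notin J(z)\}}\,\rho(z\mp h_k(z))\,dz. \tag{7}$$

*Step 2: a second-difference inequality.* For $z\in(0,1)^N$ and $h\in\mathbb R^N$, put

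$$\Delta(z,h)=\pi^2\sum_l\frac{h_l^2}{\sin^2(\pi z_l)},$$

where in this step $h_l$ denotes the $l$-th entry of $h$. We claim that

$$\rho(z+h)+\rho(z-h)\ge2\rho(z)\,(1-4\Delta(z,h)). \tag{8}$$

This is trivial if $\Delta\ge1$. Otherwise $\pi|h_l|<\sin(\pi z_l)\le\pi\min\{z_l,1-z_l\}$ for every $l$, so both $z+h$ and $z-h$ lie in $(0,1)^N$. The identity $\sin(A+B)\sin(A-B)=\sin^2A-\sin^2B$ gives

$$\sqrt{\rho(z+h)\rho(z-h)}=\rho(z)\prod_l\Big(1-\frac{\sin^2(\pi h_l)}{\sin^2(\pi z_l)}\Big)^4\ge\rho(z)(1-4\Delta).$$

The inequality of arithmetic and geometric means now proves (8).

*Step 3: summation over the spike positions.* Add the two versions of (7), restrict the integral to $(0,1)^N$, and apply (8). This gives

$$\mathbb P\{k\notin J(Z+2e_k)\}+\mathbb P\{k\notin J(Z-2e_k)\}\ge2\,\mathbb P\{k\notin J(Z)\}-8\,\mathbb E[\Delta(Z,h_k(Z))].$$

Passing to complements and dropping a non-negative term, we obtain

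$$\mathbb P\{k\in J(Z+2e_k)\}\le2\,\mathbb P\{k\in J(Z)\}+8\,\mathbb E[\Delta(Z,h_k(Z))]. \tag{9}$$

The first terms on the right sum to at most $2D$.

The projection $\Pi=\Pi_{Y(Z)}$ satisfies $\sum_k\Pi_{lk}^2=\Pi_{ll}\in[0,1]$ and $\sum_l\Pi_{ll}=m$. By Hölder's inequality,

$$\sum_k\Delta(Z,h_k(Z))=4\pi^2\sum_l\frac{\Pi_{ll}}{\sin^2(\pi Z_l)}\le4\pi^2m^{3/4}\Big(\sum_l\frac1{\sin^{8}(\pi Z_l)}\Big)^{1/4}.$$

This bound holds pointwise, so the dependence of $\Pi$ on $Z$ does no harm. Since $\mathbb E[1/\sin^{8}(\pi Z_l)]=128/35$, Jensen's inequality bounds the sum of the last terms in (9) by

$$32\pi^2(128/35)^{1/4}m^{3/4}N^{1/4}<440\,m^{3/4}N^{1/4}. \qquad\square$$

### 4.2. Optimality of PROS and WROS

**Theorem 5.** *Let $0<\epsilon\le LW\min_ip_i^*/1200$. For every randomized algorithm there is an $f\in\mathcal F_L$ such that*

$$\mathbb P\{K>2\cdot10^{-7}\,LW/\epsilon\}\ge\tfrac12.$$

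*Consequently,*

$$10^{-7}\,\frac{LW}\epsilon\ \le\ \inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_L}\mathbb E[K]\ \le\ 1+\frac{LW}\epsilon,$$

*and WROS achieves the upper bound.*

**Proof.** The upper bound is Corollary 1. For the lower bound, write $p_i=p_i^*$ and set

$$M=\frac{LW}{12\epsilon},\qquad n_i=\lfloor Mp_i\rfloor,\qquad N=\sum_in_i,\qquad m=\Big\lfloor2\cdot10^{-7}\,\frac{LW}\epsilon\Big\rfloor.$$

The hypothesis says that $Mp_i\ge100$ for all $i$. Hence $D\le M/100$ and $0.99M\le N\le M$. Also $m\le2.4\cdot10^{-6}M\le N$. We must find $f$ with $\mathbb P\{K\le m\}\le1/2$, and we may assume that $m\ge1$.

*Step 1: the random objective.* Partition $[a_i,b_i]$ into $n_i$ intervals of equal length, called cells. Number all the cells from $1$ to $N$, and let $C_i$ be the set of indices belonging to coordinate $i$. Let $\phi_k$ be the tent function that equals one at the midpoint of cell $k$ and vanishes at its endpoints and outside it.

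Independently of $Z$ and of one another, choose $\xi_k\in\{0,1\}$ with

$$\frac{\mathbb P\{\xi_k=1\}}{\mathbb P\{\xi_k=0\}}=\frac3{Mp_i}\qquad(k\in C_i). \tag{10}$$

Call cell $k$ *marked* if $\xi_k=1$. Put $\theta=Z+2\xi$ and

$$f_i(r)=-2\epsilon p_i\sum_{k\in C_i}\theta_k\phi_k(r),\qquad f(x)=\sum_if_i(x_i).$$

Since $0<\theta_k<3$ and $w_i=Wp_i^{3/2}$, the Lipschitz constant of $f_i$ is at most

$$\frac{12\,\epsilon p_in_i}{w_i}\le\frac{LWp_i^2}{w_i}=L\sqrt{p_i}.$$

Thus $f$ is $L$-Lipschitz by the Cauchy–Schwarz inequality. Almost surely the $\theta_k$ are distinct, and then $f$ has a unique minimizer. So $f\in\mathcal F_L$ almost surely.

*Step 2: marked cells are rarely selected.* Fix the seed. Let $\hat x$ be the best of the first $m$ evaluation points, taking the earliest in case of a tie. Call the $D$ cells that contain its coordinates *selected*, and let $J(\theta)$ be the set of their indices. Each value $f(x)$ is linear in $\theta$, and the same rules define $J(\theta)$ for every $\theta\in\mathbb R^N$.

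For a fixed $\eta\in\mathbb R^N$, put $\alpha_k(\eta)=\mathbb P\{k\in J(Z+2\eta)\}$. The map $z\mapsto J(z+2\eta)$ is a procedure of the kind in Lemma 4, because the known contribution of $\eta$ can be added to each answer. Therefore

$$\sum_k\alpha_k(\eta+e_k)\le2D+440\,m^{3/4}M^{1/4}. \tag{11}$$

For $k\in C_i$, independence and (10) give

$$\mathbb P\{\xi_k=1,\ k\in J(\theta)\}=\frac3{Mp_i}\,\mathbb E\big[\mathbf 1_{\{\xi_k=0\}}\alpha_k(\xi+e_k)\big]\le\frac3{Mp_i}\,\mathbb E[\alpha_k(\xi+e_k)].$$

Let $A_i$ be the event that the selected cell of coordinate $i$ is marked. Multiply the last display by $p_i$, sum over all cells, and use (11):

$$\sum_ip_i\,\mathbb P(A_i)\le\frac{6D}M+1320\Big(\frac mM\Big)^{3/4}<0.06+0.09. \tag{12}$$

*Step 3: success requires many marked cells.* Let $B_i$ be the event that coordinate $i$ has no marked cell. With $\mu=Mp_i\ge100$,

$$\mathbb P(B_i)=(1+3/\mu)^{-\lfloor\mu\rfloor}\le\exp\Big(-\frac{3(\mu-1)}{\mu+3}\Big)\le e^{-297/103}<0.06. \tag{13}$$

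Put $G=\sum_ip_i\mathbf 1_{A_i\cup B_i}$. By (12) and (13), $\mathbb E[G]<0.21$.

If neither $A_i$ nor $B_i$ occurs, then $f_i^*<-4\epsilon p_i$ while $f_i(\hat x_i)>-2\epsilon p_i$. Hence

$$f(\hat x)-f^*\ge2\epsilon(1-G).$$

So $K\le m$ forces $G\ge1/2$. By Markov's inequality, this has probability less than $0.42$.

The estimate holds for every seed. By Fubini's theorem, some realization $f\in\mathcal F_L$ has $\mathbb P\{K\le m\}\le1/2$ when only the seed is random. □

On the unit cube, $W=D^{3/2}$ and $p_i^*=1/D$, which gives the following.

**Corollary 2.** *Let $\Omega=[0,1]^D$ and $0<\epsilon\le L\sqrt D/1200$. The minimax expected evaluation count on $\mathcal F_L$ is $\Theta(LD^{3/2}/\epsilon)$, with absolute implied constants, and PROS attains this order.*

The range of $\epsilon$ is the largest possible up to a constant, since $R_\epsilon=\Omega$ once $\epsilon\ge L\sqrt D$.

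### 4.3. Totally Separable Functions

Theorem 2 of [2] concerns convergence, without a rate, on the larger class of *totally separable* functions. For these, the minimizer in each coordinate does not depend on the other coordinates. The classical hidden-well argument shows that Corollary 2 does not extend to this class.

**Proposition 1.** *Let $\Omega=[0,1]^D$ and $0<\epsilon<L/8$. For every randomized algorithm, some totally separable function satisfying Assumptions 1 and 2 has $\mathbb E[K]\ge\frac18(L/(8\epsilon))^D$.*

**Proof.** Put $\nu=(8\epsilon/L)^D$ and $\eta=\nu/(2D)$. For $z$ uniform on $\Omega$, let

$$f_z(x)=\min\Big\{2\epsilon,\frac L2\|x-z\|_\infty\Big\}+\frac L{2\sqrt D}\sum_i\min\{\eta,|x_i-z_i|\}.$$

This function is $L$-Lipschitz and has minimum zero. Its unique minimizer in coordinate $i$ is $z_i$, whatever the other coordinates are.

For fixed $x$, the value $f_z(x)$ differs from $\kappa=2\epsilon+L\sqrt D\,\eta/2$ with probability at most $\nu+2D\eta=2\nu$. Fix the seed, and consider the first $m=\lfloor1/(4\nu)\rfloor$ points evaluated when all answers equal $\kappa$. With probability at least $1/2$, $f_z$ equals $\kappa$ at all of them, and then $K>m$. The average of $K$ over $z$ and the seed is therefore at least $(m+1)/2>1/(8\nu)$. □

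## 5. Future Work

The constant $10^{-7}$ in Theorem 5 has not been optimized, and the exact minimax constant remains open. It is at most $1/2$: an algorithm that knows $L$ and $\epsilon$ can scan $\lceil LWp_i^*/(2\epsilon)\rceil$ equally spaced midpoints in each coordinate in turn, and reaches $R_\epsilon$ within $1+LW/(2\epsilon)$ evaluations. A second question is whether Lemma 4 gives the correct dependence on dimension for sums of overlapping low-dimensional components.

## 6. Conclusions

On additively separable Lipschitz functions, the expected convergence time of PROS is at most $DL\|w\|_2/\epsilon$, and the constant is exact as $\epsilon\to0$. For small $\epsilon$, PROS on a cube and WROS on any box are within an absolute factor of the best randomized algorithm in the worst case. On this class, TROS and QROS gain at most the factors two and three over PROS. They attain these gains in the limit on every fixed function with a unique interior minimizer, but are polynomially slower in the worst case.
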